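# Discrete homogeneity is the exact condition for inverse optimal design with finite gains in single-input homogeneous systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lyu and Yu proved that a single-input homogeneous system with a homogeneous stabilizer has an inverse optimal controller providing input-to-state stability and a finite $L_2$ gain. We determine how far their hypothesis can be weakened. A static inverse optimal controller providing input-to-state stability and finite $L_p$ gains for all $1\le p<\infty$ exists for every admissible disturbance and output channel if and only if some stabilizer is homogeneous with respect to a single dilation step. The main point is necessity. If the disturbance has full rank and the output detects every nonzero state, then a continuous local stabilizer with one finite $L_p$ gain can be cut and reglued into such a stabilizer. For $p>1$, this step assumes that the feedback grows no faster than a homogeneous one. Examples show that the condition lies strictly between homogeneous and exponential stabilizability, and that the rank assumption cannot be lowered by one.

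## 1 Introduction

Inverse optimal control starts from a Lyapunov function and produces a controller together with a cost that the controller minimizes. Krstic and Li [1] developed this approach for input-to-state stability (ISS). Lu, Lyu and Yu [2] added an output penalty to the cost, in order to obtain a finite $L_2$ gain as well. They solved the resulting problem for single-input homogeneous systems that have a homogeneous stabilizer. Their hypothesis involves only the drift and the control vector field, so their conclusion holds for all disturbance and output channels of the prescribed degrees.

Homogeneity of the closed loop is the usual source of such robustness [3, 4, 5]. It is a real restriction, since Sepulchre and Aeyels [6] showed that a stabilizable homogeneous system may have no continuous homogeneous stabilizer. Symmetry can be recovered if one allows discontinuous sampled feedback [7], and also in the stabilization of switched linear systems [8]. These results do not produce continuous feedback for the systems of [2]. Zhou, Polyakov, Zheng and Nagahara [9] studied a weaker symmetry, under a discrete group of dilations, and proved a converse Lyapunov theorem for it. There the symmetry of the closed loop is an assumption.

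Our contributions are as follows. We prove that the existence of a discretely homogeneous stabilizer is *necessary* and sufficient for inverse optimal design with finite $L_p$ gains, $1\le p<\infty$, on all channels (Theorem 1). For necessity it is enough to have a local stabilizer with a finite local $L_p$ gain, for one $p$ and one channel with a full-rank disturbance and an output that detects every nonzero state. When $p>1$ we also require a growth bound that every homogeneous controller satisfies. We then construct an exponentially stabilizable system for which the design succeeds against disturbances of rank at least $n-1$, while no continuous static feedback has a finite gain on such a full-rank channel (Theorem 2).

The necessity proof finds two scales at which a storage function is almost the same, and joins the feedback at one scale to the feedback at the other. In general, two stabilizers cannot be joined continuously [10], and the uniting result of [11] requires a compatibility condition on the derivatives of their Lyapunov functions. Here only the values of the two functions are close. Their gradients and the two feedbacks may be far apart. Lemma 4 overcomes this by switching across surfaces transverse to all the velocities involved. Related uses of transversality occur for cone fields [12] and patchy feedbacks [13].

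**Notations.** We write $\mathcal M=\mathbb R^n\setminus\{0\}$ and assume $n\ge2$. The Euclidean norm is $|\cdot|$, and $L_FV=\mathrm dV(F)$ is the Lie derivative. The letters $c,C$ denote positive constants that may change between formulas. A cutoff is a smooth compactly supported function with values in $[0,1]$.

## 2 Preliminaries

### 2.1 Homogeneous properties

Fix weights $r_1,\dots,r_n>0$, and put $r_0=\min_i r_i$ and $\Delta_\varepsilon x=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n)$.

**Definition 1.** A function $V$, respectively a vector field $F$, is *homogeneous of degree $k$* if
$$V(\Delta_\varepsilon x)=\varepsilon^kV(x),\qquad\text{respectively}\qquad F(\Delta_\varepsilon x)=\varepsilon^k\Delta_\varepsilon F(x),$$
for all $\varepsilon>0$. It is *$\lambda$-homogeneous* if this holds for the single value $\varepsilon=\lambda>1$.

We use the homogeneous norm $\Gamma$ defined by $|\Delta_{1/\Gamma(x)}x|=1$ and $\Gamma(0)=0$. It is smooth on $\mathcal M$ and homogeneous of degree one.

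The next lemma is a form of [9, Theorem 2]. We include the proof, which is Rosier's argument [3] with a sum in place of an integral.

**Lemma 1.** Let $F$ be a continuous vector field, $\lambda$-homogeneous of degree $k$, whose origin is globally asymptotically stable. Then there is $U\in C^\infty(\mathcal M)$ with $U(\Delta_\lambda x)=U(x)+\ln\lambda$ and $L_FU\le-c\Gamma^k$.

**Proof.** By Kurzweil's theorem [14], there is a smooth, proper, positive definite $V_0$ with $L_FV_0<0$ on $\mathcal M$. Choose $0<a<b$ such that $a<V_0<b$ on $\{1\le\Gamma\le\lambda\}$. Let $\varphi$ be smooth, equal to $0$ on $[0,a]$ and to $1$ on $[b,\infty)$, with $\varphi'>0$ on $(a,b)$. Put
$$U(x)=\ln\sum_{j\in\mathbb Z}\lambda^{-j}\varphi\big(V_0(\Delta_{\lambda^j}x)\big).$$
The sum converges, and locally on $\mathcal M$ only finitely many terms are nonconstant. Shifting $j$ gives the scaling identity. Every term has nonpositive derivative along $F$, and at least one has negative derivative. Hence $\Gamma^{-k}L_FU$ is negative. It is also invariant under $\Delta_\lambda$, so it is bounded away from zero. ∎

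### 2.2 Stability and stabilization concepts

We consider the class of systems in [2]:
$$\dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=h(x)+du,\qquad u\in\mathbb R.\tag{1}$$
The maps $f,G_1,G_2,h$ are continuous on $\mathbb R^n$ and $C^1$ on $\mathcal M$. The field $f$ is homogeneous of degree $k>-r_0$. The field $G_1$ and the columns of $G_2$ are homogeneous of degree $-r_0$. The function $h$ is homogeneous of degree
$$\mu=k+r_0>0.$$
The constant vector $d$ satisfies $h^Td=0$ and $|d|=\vartheta>0$, so $|y|^2=|h|^2+\vartheta^2u^2$.

We call a triple $(G_2,h,d)$ with these properties a *channel*. It is *nondegenerate* if $\operatorname{rank}G_2(x)=n$ and $h(x)\ne0$ on $\mathcal M$. One example is $G_2=\operatorname{diag}(\Gamma^{r_i-r_0})$ with $y=(\Gamma^\mu,u)$.

A *feedback* is a function $u=\alpha(x)$ that is continuous away from the origin, with $\alpha(0)=0$. It has *homogeneous growth* if $|\alpha|\le C\Gamma^\mu$ near the origin. Solutions need not be unique, and stability statements refer to all of them. ISS has its usual meaning [15].

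**Definition 2.** The pair $(f,G_1)$ is *discretely homogeneously stabilizable* if, for some $\lambda>1$, a feedback that is $\lambda$-homogeneous of degree $\mu$ makes the origin of $\dot x=f+G_1u$ globally asymptotically stable.

Homogeneous stabilizability asks for one feedback that has this property for every $\lambda$.

**Definition 3.** Let $1\le p<\infty$. A feedback has *finite $L_p$ gain* if there is $\kappa$ such that
$$\|y\|_{L_p[0,T]}\le\kappa\|w\|_{L_p[0,T]}+c_0(x(0))\tag{2}$$
for all $T$, all bounded measurable $w$ and all closed-loop solutions on $[0,T]$. Here $c_0$ is any finite-valued function. The feedback has *finite local $L_p$ gain* if (2) holds for the solutions that stay in some fixed ball $\{\Gamma<\text{const}\}$.

### 2.3 Normalized coordinates

The map $x\mapsto(\sigma,s)=(\Delta_{1/\Gamma(x)}x,\ln\Gamma(x))$ identifies $\mathcal M$ with the cylinder $S^{n-1}\times\mathbb R$. The dilation $\Delta_{e^a}$ becomes the translation $T_a(\sigma,s)=(\sigma,s+a)$. We give the cylinder its product metric, with norm $|\cdot|_*$.

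Put $u=\Gamma^\mu v$, $w=\Gamma^\mu\bar w$ and $\mathrm d\tau=\Gamma^k\mathrm dt$. Then (1) becomes
$$\frac{\mathrm dx}{\mathrm d\tau}=\bar f+\bar gv+\bar G\bar w,\qquad \bar f=\Gamma^{-k}f,\quad\bar g=\Gamma^{r_0}G_1,\quad\bar G=\Gamma^{r_0}G_2.\tag{3}$$
These fields are translation invariant, hence bounded. With $m_p=p\mu-k\ge r_0$, we have $|w|^p\,\mathrm dt=e^{m_ps}|\bar w|^p\,\mathrm d\tau$.

## 3 Inverse optimal gain assignment via discretely homogeneous feedback

### 3.1 Problem formulation

The cost functional introduced in [2] is
$$J(u)=\sup_w\ \lim_{t\to\infty}\Big[E(x(t))+\int_0^t\big(l(x)+R_1(x)u^2+y^TR_2(x)y-\gamma_0(|w|)\big)\,\mathrm dt'\Big].\tag{4}$$
Here $E$ and $l$ are positive definite and radially unbounded, $R_1$ and $R_2$ are positive definite, and $\gamma_0,\gamma_0'$ are of class $K_\infty$. We take the supremum over locally bounded disturbances and the corresponding maximal solutions. The limit is read as an upper limit at the end of the interval of existence.

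**Definition 4.** The inverse optimal gain assignment problem for (1) is *solvable with finite gains* if some feedback minimizes a cost of the form (4), makes the closed loop ISS, and has finite $L_p$ gain for every $p\in[1,\infty)$.

We first show that homogeneous stabilizability is more than is needed. Both examples in this paper use the following construction. Take the weights $(1,2,\dots,2)$ and $k=0$, so that $\mu=1$. On $\{x_1>0\}$ use the coordinates $q=\ln x_1$ and $\xi=(x_2,\dots,x_n)/x_1^2$, and put $\tilde u=u/x_1$. Consider
$$\dot\xi=A(\xi)+B(\xi)\tilde u,\qquad\dot q=-1+a_0(\xi),\tag{5}$$
where $A,B,a_0$ are smooth and compactly supported. Extend (5) to $\{x_1\le0\}$ by $\dot x=-(x_1,2x_2,\dots,2x_n)$.

This gives a pair $(f,G_1)$ as in (1), smooth on $\mathcal M$, with $G_1=(0,x_1B(\xi))$. On compact sets of $\xi$, the norm $\Gamma$ is comparable to $e^q$. For these systems, *exponential stability* means $\Gamma(x(t))\le Ce^{-ct}\Gamma(x(0))$ for all initial states.

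**Example 1.** Let $n=3$ and $\xi=(\eta,\zeta)$. Let $b$ be a cutoff supported in $[-2,2]^2$ and equal to $1$ on $[-1,1]^2$. Consider
$$\dot\eta=b\,[\eta+(1-\eta^2)\tilde u],\qquad\dot\zeta=b\,(\eta-\zeta)^2,\qquad\dot q=-1+2b.$$
A homogeneous feedback has $\tilde u=\tilde u(\xi)$. On the segment $\eta=\zeta\in[-1,1]$, we have $\dot\zeta=0$, while $\dot\eta$ passes from $-1$ to $1$. So $\dot\xi=0$ and $\dot q=1$ at some point. Thus no homogeneous feedback stabilizes the system.

Now take $\tilde u=\frac12b\sin q$, which defines an $e^{2\pi}$-homogeneous feedback. The closed loop induces a smooth flow on $[-2,2]^2\times\mathbb R/2\pi\mathbb Z$. On the support of an invariant probability measure, $\dot\zeta$ vanishes, because it is nonnegative and has mean zero. An orbit in that support with $b>0$ would therefore have $\eta=\zeta$ constant and
$$\eta+\tfrac12b(1-\eta^2)\sin q\equiv0.$$
This is impossible for $|\eta|<1$, where $b=\dot q=1$. It is also impossible for $1\le|\eta|\le2$, where $|\eta|>\frac12(\eta^2-1)$. So every invariant measure is supported in $\{b=0\}$.

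Weak limits of averages over longer and longer orbit segments are invariant measures. Hence $(q(t)-q(0))/t\to-1$ uniformly in the initial state, and the closed loop is exponentially stable.

The failure of homogeneous stabilization in Example 1 is the phenomenon found in [6]. The example is outside the scope of [2, Theorem 2], but Theorem 1 below applies to it.

### 3.2 Main results

We begin with sufficiency. The argument uses domination and completion of squares as in [1, 2, 16], with the symmetry replaced by bounds.

**Lemma 2.** Suppose that a feedback $\alpha$ and a function $U\in C^1(\mathcal M)$ satisfy, on $\mathcal M$,
$$\begin{gathered}|U-\ln\Gamma|\le C,\qquad|\alpha|\le C\Gamma^\mu,\qquad L_{f+G_1\alpha}U\le-c\Gamma^k,\\ |L_fU|\le C\Gamma^k,\qquad|L_{G_1}U|+|L_{G_2}U|\le C\Gamma^{-r_0}.\end{gathered}\tag{6}$$
Then the problem is solvable with finite gains, with $R_1=1$, $R_2=I$ and quadratic $\gamma_0$.

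**Proof.** Put $V_p=e^{m_pU}$ and $V_p(0)=0$, so $V_p$ is comparable to $\Gamma^{m_p}$. Its Lie derivatives along $f,G_1,G_2$ are bounded near the origin, and we set them to zero there. The chain rule then holds in integral form along every solution with locally integrable inputs. Indeed, it holds on each maximal interval where $x(t)\neq0$, and $V_p$ vanishes on the rest of the time axis.

By (6) and Young's inequality, there is $\kappa_0$ such that
$$L_fV_2-\kappa_0(L_{G_1}V_2)^2\le-c\Gamma^{2\mu}.\tag{7}$$
Let $R=1+\vartheta^2$ and $V=\kappa_1V_2$, and define
$$\alpha^*=-\frac{L_{G_1}V}{2R},\qquad w^*=\frac{(L_{G_2}V)^T}{2\gamma^2},\qquad l=-L_fV+\frac{(L_{G_1}V)^2}{4R}-|h|^2-\frac{|L_{G_2}V|^2}{4\gamma^2}.$$
Both $|h|$ and $|L_{G_2}V_2|$ are at most $C\Gamma^\mu$. Choosing first $\kappa_1\ge4R\kappa_0$ large and then $\gamma$ large, we get $l\ge\Gamma^{2\mu}$. Completing squares gives
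$$\dot V+l+u^2+|y|^2-\gamma^2|w|^2=R(u-\alpha^*)^2-\gamma^2|w-w^*|^2.$$
Take $E=V$ and $\gamma_0(|w|)=\gamma^2|w|^2$. Then $J(\alpha^*)\le V(x(0))$. For any feedback, the choice $w=w^*(x)$ gives $J\ge V(x(0))$. Hence $\alpha^*$ is optimal.

By (7), $L_{f+G_1\alpha^*}U\le-c\Gamma^k$. Under $\alpha^*$ we therefore have
$$\dot V_p\le-c\Gamma^{p\mu}+C\Gamma^{(p-1)\mu}|w|\le-\tfrac c2\Gamma^{p\mu}+C'|w|^p.$$
This yields ISS by the usual comparison argument [15]. Since $|y|\le C\Gamma^\mu$, integration also yields (2). ∎

The next three lemmas prove necessity. Call $(U,v)$ a *uniform pair* if, on some half-cylinder $\{s<s_0\}$, the function $U$ is Lipschitz, $v$ is continuous, and
$$|v|\le C,\qquad|U-s|\le C,\qquad\mathrm dU(\bar f+\bar gv)\le-c\quad\text{a.e.}\tag{8}$$
No uniform continuity of $v$ or of $\mathrm dU$ is required.

**Lemma 3.** Let the channel be nondegenerate. Suppose that a feedback $\alpha$ makes the origin locally asymptotically stable for $w=0$ and has finite local $L_p$ gain. If $p>1$, suppose also that $\alpha$ has homogeneous growth. Then a uniform pair exists.

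**Proof.** Put $v=\alpha/\Gamma^\mu$ and $m=m_p$. Work in a punctured ball $\mathcal B$ on which the gain bound, and the growth bound if assumed, are valid. Define the available storage [17]
$$W(x)=\sup\int_0^T\big(|y|^p-(2\kappa)^p|w|^p\big)\,\mathrm dt,$$
where the supremum is over all $T\ge0$ and all solutions that start at $x$ and stay in $\mathcal B$. By (2), $0\le W(x)\le(2c_0(x))^p$. Concatenation of solutions gives
$$W(x(0))\ge W(x(T))+\int_0^T\big(|y|^p-(2\kappa)^p|w|^p\big)\,\mathrm dt.\tag{9}$$

*Step 1: Lipschitz bound.* Let $x,x'\in\mathcal B$ be at distance $\delta\le1$. A shortest geodesic from $x$ to $x'$ stays in $\mathcal B$. Traverse it at speed $\nu$ in the time $\tau$. Since $\bar G$ has a continuous bounded right inverse, this curve solves (3) with $|\bar w|\le C(\nu+1+|v|)$. By (9),
$$W(x')-W(x)\le Ce^{ms(x)}\,\frac\delta\nu\,\big(\nu+1+\max|v|\big)^p,$$
where the maximum is over the geodesic. If $p>1$, then $v$ is bounded and we take $\nu=1$. If $p=1$, we let $\nu\to\infty$. Exchanging $x$ and $x'$, we obtain in both cases
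$$|W(x)-W(x')|\le Ce^{ms(x)}\delta.\tag{10}$$
Since $m>0$ and the sphere is connected, $W$ has a limit at the origin. Subtract this limit from $W$. Then (9) and (10) still hold, and $|W|\le Ce^{ms}$.

*Step 2: Lower bound.* Nondegeneracy gives $|y|^p\mathrm dt\ge ce^{ms}(1+|v|)\mathrm d\tau$. When $w=0$, we also have $|\mathrm ds/\mathrm d\tau|\le C(1+|v|)$. For $x$ close to the origin, an undisturbed solution stays in the ball and tends to the origin, in finite or infinite time. Applying (9) along it gives
$$W(x)\ge c\int e^{ms}|\mathrm ds|\ge c\,e^{ms(x)}/m.$$
So on some half-cylinder, $U=m^{-1}\ln W$ is Lipschitz and $|U-s|\le C$. At a point where $U$ is differentiable, apply (9) to a short undisturbed solution starting there. This gives
$$\mathrm dU(\bar f+\bar gv)\le-c(1+|v|).$$

*Step 3: Saturation.* Saturate $v$ at $\pm N$. Where $|v|>N$, the new value is $\theta v$ with $\theta=N/|v|$, and
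$$\mathrm dU(\bar f+\bar g\theta v)=(1-\theta)\,\mathrm dU(\bar f)+\theta\,\mathrm dU(\bar f+\bar gv)\le C-cN.$$
For large $N$, the function $U$ and the saturated $v$ satisfy (8). ∎

Given a uniform pair, we collect the velocities that it uses along each ray:
$$K(\sigma,s)=\big\{\bar f(\sigma,s)+\bar g(\sigma,s)\,v(\sigma,s'):\ s'<s_0\big\}.$$
These sets are defined on the whole cylinder, and are translation invariant and uniformly bounded. They are also convex, because the continuous scalar function $v(\sigma,\cdot)$ has an interval as its range.

**Lemma 4.** For any $A,\epsilon>0$ there are smooth functions $\chi:\mathcal M\to[0,1]$ and $\phi:\mathcal M\to\mathbb R$ such that $\chi=0$ for $s\le0$, $\chi=1$ for $s\ge1$, $\phi=0$ for $|s|\ge1$, and
$$\mathrm d\phi(Z)\le\epsilon-A\chi(1-\chi)\qquad\text{for all }x\in\mathcal M,\ Z\in K(x).\tag{11}$$

**Proof.** *Step 1: Each point has local coordinates $z_1,\dots,z_n$ with $\mathrm dz_i(Z)\ge1$ for all $Z\in K$.*

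By (8), the Lipschitz bound on $U$ and continuity, $|\bar f+\bar gv|_*$ is bounded away from zero. Fix $\sigma_0$, and use a chart of the sphere near $\sigma_0$ together with $s$. In these coordinates $\bar f$ and $\bar g$ depend only on $\sigma$, and $|\bar f+\bar gv|\ge4\delta$ for some $\delta>0$.

Choose a connected neighborhood $O$ of $\sigma_0$ such that
$$|\bar f(\sigma)+\bar g(\sigma)t-\bar f(\sigma_0)-\bar g(\sigma_0)t|\le\delta\qquad(\sigma\in O,\ |t|\le\sup|v|).$$
The set $I=v(O\times(-\infty,s_0))$ is an interval. The segment $\bar f(\sigma_0)+\bar g(\sigma_0)I$ has distance at least $3\delta$ from zero, so some unit covector is at least $3\delta$ on it. That covector is at least $2\delta$ on $K(\sigma,s)$ for every $\sigma\in O$. Since $K$ is bounded, all nearby covectors are at least $\delta$ there. Choose $n$ independent ones and divide them by $\delta$. They are the differentials of the required coordinates.

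*Step 2: Construction of $\chi$.* Cover the sphere $\{s=0\}$ by finitely many boxes
$$Q_j=\{|z^j_i|<a_j,\ i=1,\dots,n\}$$
in coordinates from Step 1. We take each closure $\overline{Q_j}$ compact in its chart, and each chart contained in $\{|s|<1\}$. Let $\beta_j$ be a cutoff supported in that chart and equal to $1$ on $\overline{Q_j}$.

For small $\rho>0$, the boxes $\{|z_i^j|<a_j-\rho,\ i=1,\dots,n\}$ still cover the sphere. Let $b_j$ be a cutoff supported in $Q_j$ and equal to $1$ on this smaller box. Put
$$\chi=\prod_j(1-b_j)\quad\text{for }s>0,\qquad\chi=0\quad\text{for }s\le0.$$
The product vanishes near $\{s=0\}$, so $\chi$ is smooth. If $0<\chi(x)<1$, then $0<b_j(x)<1$ for some $j$. Hence $x\in Q_j$, and $|z_i^j(x)\pm a_j|\le\rho$ for some $i$ and some sign.

*Step 3: Construction of $\phi$.* Define
$$\phi=-A\rho\sum_{j,i,\pm}\beta_j\arctan\frac{z_i^j\pm a_j}{\rho}.$$
For $Z\in K$, Step 1 gives
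$$\mathrm d\phi(Z)\le CA\rho-A\sum_{j,i,\pm}\frac{\beta_j}{1+(z_i^j\pm a_j)^2/\rho^2}.$$
The constant $C$ comes from the terms $\mathrm d\beta_j(Z)$ and does not depend on $\rho$. The sum is nonnegative everywhere, and by Step 2 it is at least $1/2$ wherever $0<\chi<1$. Choosing $\rho\le\epsilon/(CA)$ proves (11). ∎

**Lemma 5.** If a uniform pair exists, then $(f,G_1)$ is discretely homogeneously stabilizable.

**Proof.** Fix $c$ as in (8). The translates $U^a=U\circ T_a-a$ and $v^a=v\circ T_a$ satisfy (8) on $\{s<s_0-a\}$ with the same constants, and their velocities lie in $K$. Apply Lemma 4 with
$$\epsilon=c/4,\qquad A=4\operatorname{Lip}(U)\sup_{Z\in K}|Z|_*.$$
The functions $\chi$ and $\phi$ are now fixed, before any scales are chosen.

*Step 1: Two similar scales.* For $a<s_0-2$, the functions $U^a$ are uniformly bounded and uniformly Lipschitz on the compact shell $\{|s|\le1\}$. By the Arzelà–Ascoli theorem, there are $a<b<s_0-2$ with $\Lambda=b-a>4$ and
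$$|U^a-U^b|\,|\mathrm d\chi(Z)|\le c/4\qquad(|s|\le1,\ Z\in K).\tag{12}$$

*Step 2: Gluing.* On $\{-2<s<\Lambda-1\}$ define
$$\hat U=\chi U^a+(1-\chi)U^b+\phi,\qquad\hat v=\chi v^a+(1-\chi)v^b,$$
where the terms with the factor $1-\chi$ are zero for $s\ge1$. Let $X^a,X^b,\hat X$ be the fields $\bar f+\bar gv$ with $v$ replaced by $v^a,v^b,\hat v$. By convexity, $\hat X\in K$. Almost everywhere,
$$\begin{aligned}\mathrm d\hat U(\hat X)={}&\chi\,\mathrm dU^a(X^a)+(1-\chi)\,\mathrm dU^b(X^b)\\&-\chi(1-\chi)(\mathrm dU^a-\mathrm dU^b)(X^a-X^b)\\&+(U^a-U^b)\,\mathrm d\chi(\hat X)+\mathrm d\phi(\hat X).\end{aligned}$$
The first line is at most $-c$, and the second is at most $A\chi(1-\chi)$. By (11) and (12), the third is at most $c/2-A\chi(1-\chi)$. Hence
$$\mathrm d\hat U(\hat X)\le-c/2.\tag{13}$$

If $-2<s(x)<-1$, then $(\hat U,\hat v)$ equals $(U^b,v^b)$ at $x$ and $(U^a,v^a)$ at $T_\Lambda x$. Therefore
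$$\hat U(T_\Lambda x)=\hat U(x)+\Lambda,\qquad\hat v(T_\Lambda x)=\hat v(x).$$
These identities extend $\hat U$ and $\hat v$ to the whole cylinder. The extension of $\hat v$ is continuous, and (13) is preserved.

*Step 3: Smoothing.* The function $\hat U-s$ is Lipschitz on the compact manifold $S^{n-1}\times\mathbb R/\Lambda\mathbb Z$. Mollify it in finitely many charts, combine the results with a fixed partition of unity, and add $s$ back. This increases the bound (13) by an amount that tends to zero with the mollification radius. Indeed, $\mathrm d\hat U$ is bounded, $\hat X$ is uniformly continuous, and the derivatives of the partition of unity multiply uniformly small approximation errors.

We obtain a smooth $\tilde U$ with $\tilde U-s$ bounded and $\mathrm d\tilde U(\hat X)\le-c/4$. Thus $e^{\tilde U}$ is a proper strict Lyapunov function for the feedback $u=\Gamma^\mu\hat v$. This feedback is $e^\Lambda$-homogeneous of degree $\mu$. ∎

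These lemmas give the main result.

**Theorem 1.** For a single-input pair $(f,G_1)$ as in (1), the following are equivalent.

1. The pair is discretely homogeneously stabilizable.
2. For every channel, the inverse optimal gain assignment problem is solvable with finite gains.
3. For some nondegenerate channel and some $p\in[1,\infty)$, there is a locally asymptotically stabilizing feedback that has finite local $L_p$ gain and, if $p>1$, homogeneous growth.

In statement 2, the controller can be taken $\lambda$-homogeneous for some $\lambda>1$, with $R_1=1$, $R_2=I$ and quadratic $\gamma_0$.

**Proof.** Assume statement 1, and take $U$ from Lemma 1. The quantities $U-\ln\Gamma$, $\Gamma^{-\mu}\alpha$, $\Gamma^{-k}L_fU$ and $\Gamma^{r_0}L_{G_i}U$ are continuous on $\mathcal M$ and invariant under $\Delta_\lambda$, hence bounded. So (6) holds for every channel, and Lemma 2 gives statement 2. The controller $\alpha^*$ constructed there is $\lambda$-homogeneous.

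Statement 2 implies statement 3, with $p=1$ and any nondegenerate channel. Statement 3 implies statement 1 by Lemmas 3 and 5. ∎

**Remark 1.** The controllers of [2] have homogeneous growth and finite $L_2$ gain. By Theorem 1, any hypothesis on $(f,G_1)$ that delivers stabilizers with these two properties for all channels must imply discrete homogeneous stabilizability. This is true even if the stabilizers are only local and are not required to be optimal.

**Remark 2.** The assumption $u\in\mathbb R$ is used to make $K$ convex and in Step 1 of Lemma 4. With several inputs, a connected set of nonzero velocities can surround zero, and the proof does not apply.

We now show that exponential stabilizability cannot replace statement 1, and that the rank assumption in statement 3 is sharp.

**Theorem 2.** There is a pair $(f,G_1)$ as in (1), with $n=5$ and $k=0$, that is smooth on $\mathcal M$ and has the following properties.

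1. It is exponentially stabilized by a feedback that is smooth on $\mathcal M$ and satisfies $|\alpha|\le C\Gamma$.
2. There is a disturbance matrix $G_2$, of rank at least $4$ everywhere on $\mathcal M$, such that the problem is solvable with finite gains for every admissible output $(h,d)$.
3. For every nondegenerate channel and every $p\in[1,\infty)$, no feedback has finite local $L_p$ gain. In particular, the pair is not discretely homogeneously stabilizable.

**Proof.** *Construction.* We use (5) with $\xi=(e^{\eta+i\pi\psi/2},e^{\zeta+i\omega})\in\mathbb C^2=\mathbb R^4$. Here $(\eta,\zeta)\in\mathbb R^2$, $\psi\in\mathbb R/4\mathbb Z$ and $\omega\in\mathbb R/2\pi\mathbb Z$. Let $D=[-5,5]\times[-1,4]$ and $D'=[-6,6]\times[-2,5]$. Choose smooth functions as follows.

- For $j=0,1,2,3$, the function $\beta_j(\psi)\ge0$ is supported in $(j,j+1)$ and has integral $1$.
- The cutoff $b(\eta,\zeta)$ equals $1$ on $D$ and is supported in $D'$. The cutoff $\tilde b(\eta,\zeta)$ equals $1$ on $D'$.
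- The function $a(\eta,\zeta)\in[0,7/2]$ is supported in $[-2,2]\times[-1,4]$ and equals $2+\eta$ on $[-1,1]\times[0,3]$.
- The function $\nu(\zeta)$ satisfies $\nu(0)=1$ and vanishes for $\zeta\ge1$.
- The function $u_0(\psi,\eta,\omega)$ equals $3(4\cos\omega-\eta)$ for $\psi\in[0,1]$ and $3(4\sin\omega-\eta)$ for $\psi\in[2,3]$.
- We set $\Omega=\Omega_0\big((\zeta-3)^2+\varrho(\eta)\big)$. Here $\varrho\ge0$ is convex and vanishes exactly on $[-6,6]$, while $\Omega_0$ equals $5\pi$ near $0$ and vanishes on $[1,\infty)$.

The system is
$$\begin{aligned}\dot\psi&=\tilde b,&\dot\eta&=b(\beta_0+\beta_2)\big[\nu u_0(\psi,\eta,\omega)+(1-\nu)\tilde u\big],\\ \dot\zeta&=0,&\dot q&=-1+(\beta_1+\beta_3)a,\qquad\dot\omega=\Omega\,\dot q.\end{aligned}\tag{14}$$
Outside a compact set of $(\eta,\zeta)$ it reduces to $\dot\xi=0$, $\dot q=-1$, so it has the form (5). Note that $\nu\Omega=0$ and that $\Omega$ is constant along every solution of (14). We extend $\Omega$ by zero to $\mathcal M$.

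*Part 1.* Take $\tilde u=\tilde b\,u_0(\psi,\eta,\omega-\Omega q)$, which is bounded. Let $H$ be the diffeomorphism of $\mathcal M$ that replaces $\omega$ by $\omega-\Omega q$. It changes $\Gamma$ by a bounded factor. It transforms the closed loop into the homogeneous system
$$\dot\psi=\tilde b,\quad\dot\eta=b(\beta_0+\beta_2)u_0(\psi,\eta,\omega),\quad\dot\zeta=\dot\omega=0,\quad\dot q=-1+(\beta_1+\beta_3)a.\tag{15}$$

In (15), $\dot q=-1$ when $(\eta,\zeta)\notin D$, and $D$ is forward invariant. Consider a full cycle $0\le\psi\le4$ in $D$. The values of $\eta$ on $[1,2]$ and $[3,4]$ are within $9e^{-3}<1/2$ of $4\cos\omega$ and $4\sin\omega$, respectively. One of them exceeds $2\sqrt2-1/2>2$ in modulus, and there $a=0$. So $q$ changes by at most $-4+7/2$ over the cycle. Hence $q(t)\le q(0)+C-t/8$, which proves exponential stability.

*Part 2.* We choose the columns of $G_2$ to annihilate $\Omega$. The first column is
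$$\big(1,\ 2b_*x_2/x_1,\ \dots,\ 2b_*x_5/x_1\big)^T,$$
where $b_*(\xi)$ is a cutoff equal to $1$ on the support of $\Omega$, extended by zero to $\{x_1\le0\}$. On that support this column equals $x_1^{-1}\partial_q$.

Near each ray, $\Omega$ is either constant or a function of $(\zeta-3)^2+\varrho(\eta)$ in a region where the latter has nonzero differential. So near each ray there are three independent smooth fields of degree $-1$ that annihilate both $x_1$ and $\Omega$. Multiply these fields by the members of a finite dilation-invariant partition of unity, and take all the products as further columns. Their nonzero components have degree one, so they are continuous at the origin. The resulting $G_2$ has rank at least $4$ on $\mathcal M$.

Let $U_0$ be given by Lemma 1 for (15), and put $U=U_0\circ H$. If $\mathrm d\Omega(Z)=0$, then in the coordinates above
$$\mathrm dH(Z)=Z-\Omega\,\mathrm dq(Z)\,\partial_\omega.$$
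This expression contains no factor $q$, so $|\mathrm dU(Z)|\le C|Z|_*$. The bound applies to $f$, $G_1$ and the columns of $G_2$, since they all annihilate $\Omega$. Together with Part 1, this gives (6), and Lemma 2 applies.

*Part 3.* We prove the following claim.

> There is $C$ such that, for every feedback, every $q_0\in\mathbb R$ and every integer $N\ge2$, some closed Lipschitz curve of period $4$ satisfies the closed-loop equations (14) with an error at most $C/N$ almost everywhere. It lies in $\{|\eta|\le6,\ 0\le\zeta\le3,\ q_0-C\le q\le q_0+N+C\}$.

It suffices to treat smooth feedback. A continuous feedback can be approximated uniformly on this compact set. The corresponding curves are then uniformly Lipschitz, and a uniform limit of them satisfies the same error bound.

The region $|\eta|\le6$, $0\le\zeta\le3$ is invariant. In it $\dot\psi=1$ and $\Omega=\Omega(\zeta)$. Lift $\omega$ to $\mathbb R$, and write
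$$z=(\zeta,\omega,q),\qquad\Theta_tz=(\zeta,\ \omega+t\Omega(\zeta),\ q+t).$$
For $j=0,2$, let $P_j(\eta,z)$ be the value of $\eta$ at $\psi=j+1$ for the solution starting from $(\eta,z)$ at $\psi=j$. During these stages $z(t)=\Theta_{-t}z$, independently of $\eta$. So $\eta$ solves a scalar equation, and $P_j$ is increasing in $\eta$.

On $\mathcal P=[0,1]\times[0,3]\times\mathbb R\times[q_0,q_0+N]$ define
$$\Phi(\rho,z)=\big[P_0(-\rho,z)-\rho\big]+i\big[P_2(\rho,\Theta_\rho z)+\rho\big].$$
Suppose that $\Phi(\rho,z)=0$. Since $a=2+\eta$ for $|\eta|\le1$, the solution from $(-\rho,z)$ at $\psi=0$ reaches $(\rho,\Theta_\rho z)$ at $\psi=2$. It returns to $(-\rho,z)$ at $\psi=4$, and the claim holds with zero error.

Otherwise $\Phi$ has a continuous argument $\Psi$ on the convex set $\mathcal P$. At $\zeta=0$ the control has no effect, and $\Phi(0,z)=4(1-e^{-3})e^{i\omega}$. We may therefore normalize $\Psi$ so that
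$$\Psi(0,z)=\omega\qquad\text{when }\zeta=0.\tag{16}$$

Let $q_0\le q\le q_0+N-1$. Along $\rho\mapsto(\rho,z)$, the real part of $\Phi$ is strictly monotone. Along $\rho\mapsto(\rho,\Theta_{1-\rho}z)$, the imaginary part is strictly monotone. On each path $\Phi$ meets the corresponding coordinate axis at most once, so its argument changes by at most $2\pi$. The two paths meet at $\rho=1$. Hence
$$|\Psi(0,\Theta_1z)-\Psi(0,z)|\le4\pi.$$
At $\zeta=3$, however, $\Theta_1$ increases $\omega$ by $5\pi$. So $\Psi(0,z)-\omega$ decreases by at least $\pi N$ in $N$ steps. At one end of these steps there is a point $(3,\omega^*,q^*)$ with $|\Psi-\omega^*|\ge\pi N/2$.

By (16), the function $\zeta\mapsto\Psi(0,(\zeta,\omega^*,q^*))$ passes through at least $N$ consecutive multiples of $\pi/2$ on $[0,3]$. Two consecutive multiples are reached at values of $\zeta$ at most $3/(N-1)$ apart. At one of them $\Phi$ is imaginary, and at the other it is real. This gives points $z_1,z_2$ with
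$$|z_1-z_2|\le\frac3{N-1},\qquad P_0(0,z_1)=0,\qquad P_2(0,z_2)=0.$$

For $\psi\in[0,1]$, follow the exact solution from $(0,z_1)$ to $(0,\Theta_{-1}z_1)$. For $\psi\in[2,3]$, follow the one from $(0,z_2)$ to $(0,\Theta_{-1}z_2)$. During the other two stages the control does not act. There the solutions with $\eta=0$ have the form $\Theta_{g(\psi)}z$, where $g$ is a fixed smooth function going from $-1$ to $0$. In this formula let $z$ move linearly from $z_1$ to $z_2$ on $[1,2]$, and back on $[3,4]$. This closes the curve with error at most $C|z_1-z_2|$, and proves the claim.

For a nondegenerate channel, the error is produced by a disturbance with $|w|\le C\Gamma/N$, while $|y|\ge c\Gamma$. Repeating the closed curve indefinitely in (2) gives $\kappa\ge cN$, with $c$ independent of $N$ and $q_0$. For each $N$, we can choose $q_0$ to place the curve in any given ball. So no local gain is finite. The last assertion follows from Theorem 1. ∎

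## 4 Conclusion

For the single-input systems of [2], discrete homogeneous stabilizability is necessary and sufficient for static inverse optimal design with ISS and finite $L_p$ gains, $1\le p<\infty$, on all channels. The examples place this condition strictly between homogeneous and exponential stabilizability, and show that the necessity argument needs disturbances of full rank. Two questions remain open: whether the growth assumption can be removed when only one gain with $p>1$ is known, and whether the gluing can be done with an arbitrarily small increase of the gain.
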